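# A short proof of the O(mT³) bound for economic lot sizing with constant capacity and piecewise linear concave costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Economic lot-sizing; Constant capacity; Concave ordering costs; Dynamic programming; Running minima

**Abstract.** Ou (2017) solved the $T$-period lot-sizing problem with constant capacity and backlogging in $O(mT^3)$ time. In his model, ordering costs are piecewise linear concave with $m$ segments per period on average, and inventory costs are concave on each side of zero and can be evaluated in constant time. We give a short, self-contained proof of this result. One shifting argument confines the cumulative order quantities to a fixed table, and one recursion is evaluated by taking running minima along the rows of that table. Neither regeneration intervals nor range minimum queries are needed.

## 1. Introduction

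Economic lot sizing with constant capacity (ELS-CC) asks for a cheapest way to meet known demands over $T$ periods when the same limit applies to every order. Florian and Klein [2] solved the problem with concave costs in $O(T^4)$ time. Cubic bounds were later obtained by van Hoesel and Wagelmans [13] for linear holding costs without backlogging. For fixed-plus-linear ordering costs, they were obtained by Van Vyve [14] with linear holding and backlogging costs, and by Ou [6] with concave ones. Ou [7] then proved an $O(mT^3)$ bound for piecewise linear concave ordering costs with $m$ segments per period on average. Such costs arise from incremental discounts or from a choice among suppliers. In this note we give a simpler proof of that theorem, under the same assumptions and with the same running time.

The proof in [7] starts from the property that at most one order between consecutive zero-inventory periods is fractional, that is, positive but below capacity. It takes from [6] two families of cost tables, for the periods before and after that order. It then sorts demand remainders for each period and joins the tables by range minimum queries [1]. Prefix and suffix tables also underlie the algorithms of Ou [8] and Papadopoulos [9] for piecewise linear costs with a fixed number of stationary breakpoints. Papadopoulos [10] combines such tables with Monge matrix searching. For general concave costs that can be evaluated in constant time, this solves ELS-CC in $O(T^3\alpha(T))$ deterministic time or $O(T^3)$ expected time, where $\alpha$ is the inverse Ackermann function. These bounds are better for large $m$, but they rely on staircase matrix searching.

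The work closest to ours in method uses cumulative production as the state, an idea found in Kırca [4]. Mehiri, Absi and Suzanne [5] develop it for a model without backlogging. They derive forward and backward grids of states from the fractional-order property of extreme points. For fixed-plus-linear costs, their recursion takes time linear in the size of the sorted grid per period. For concave costs, they give a quadratic bound per period by direct evaluation.

We use a single grid that is invariant under translation by the capacity, and this invariance does the work in both steps of the proof. First, all levels off the grid can be shifted together until one of them lands on it. This replaces the analysis of extreme points, regeneration intervals and fractional orders. Second, the grid is a rectangular table in which the predecessors of an entry are the end of one row and the beginning of the next. Two running minima therefore suffice, with no queue, query structure or amortized analysis.

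The ingredients have precedents. The conclusion of Lemma 1 follows from the structure found in [2], and its proof adapts the usual perturbation argument for integrality of difference constraints. Shaw and Wagelmans [11] treat each linear cost segment by a window minimum in their pseudo-polynomial algorithm. Computing window minima from prefix and suffix minima of blocks is due to van Herk [12] and Gil and Werman [3]. Our contribution is the short proof that results from combining these ideas. It invokes no result from the literature.

## 2. Model

We use the model of [7]. Period $t=1,\dots,T$ has demand $d_t\ge 0$, order quantity $X_t$ and ending inventory $I_t$. Negative inventory is backlog, and the capacity is $C>0$. The problem is

$$
\begin{aligned}
\mathbf P:\quad \text{minimize}\quad & \sum_{t=1}^T\big[P_t(X_t)+H_t(I_t)\big]\\
\text{subject to}\quad & I_t=I_{t-1}+X_t-d_t,\qquad 0\le X_t\le C\qquad(t=1,\dots,T),\\
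& I_0=I_T=0 .
\end{aligned}
$$

The inventory cost $H_t$ is concave on $(-\infty,0]$ and on $[0,\infty)$, with $H_t(0)=0$. The ordering cost satisfies $P_t(0)=0$ and is concave and piecewise linear on $(0,C]$. Its $m_t\ge1$ segments lie on given lines $s_{t,k}+p_{t,k}x$ with $s_{t,k}\ge0$. A concave piecewise linear function is the minimum of its lines, so

$$
P_t(x)=\min_{1\le k\le m_t}\,(s_{t,k}+p_{t,k}x)\qquad(0<x\le C).\tag{1}
$$

Since $P_t(0)=0\le\min_k s_{t,k}$, the function $P_t$ is concave on all of $[0,C]$. Its breakpoints may vary with $t$ and will not be used. Put $m=\frac1T\sum_t m_t$.

An arithmetic operation, a comparison or an evaluation of $H_t$ takes constant time. The data need not be integers. Problem $\mathbf P$ is feasible exactly when $\sum_t d_t\le TC$, which we assume.

For illustration we use Example **E** of [7]. It has $T=6$, $C=10$ and demands $(4,12,1,8,5,4)$. In every period, $P_t(x)=\min\{1+2x,\,5+x\}$ for $x>0$, and $H_t(I)=\max\{I,-2I\}$.

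## 3. Notation and property

Let $D_t=d_1+\dots+d_t$ and $Y_t=X_1+\dots+X_t$, with $D_0=Y_0=0$. We call $Y_t$ the *level* in period $t$. Since $I_t=Y_t-D_t$, a feasible solution is a sequence of levels, called a *plan*, such that

$$
Y_0=0,\qquad Y_T=D_T,\qquad 0\le Y_t-Y_{t-1}\le C\quad(t=1,\dots,T).
$$

Its cost is

$$
\sum_{t=1}^T\big[P_t(Y_t-Y_{t-1})+H_t(Y_t-D_t)\big].\tag{2}
$$

Define the *grid*

$$
G=\{D_j+qC : 0\le j\le T,\ q\in\mathbb Z\}.
$$

It contains every $D_j$, is invariant under translation by $\pm C$, and has finitely many points in any bounded interval.

**Lemma 1.** *For every plan there is a plan of no greater cost whose levels all belong to $G$.*

**Proof.** Suppose that $J=\{t:Y_t\notin G\}$ is nonempty. Note that $0,T\notin J$. Add the same amount $\varepsilon$ to every $Y_t$ with $t\in J$. Let $-a<0$ and $b>0$ be the first values of $\varepsilon$, in the two directions, at which one of these levels reaches $G$. As $\varepsilon$ ranges over $[-a,b]$, no level crosses a grid point.

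The shifted sequence is a plan. Indeed, if both or neither of $Y_{t-1}$ and $Y_t$ move, their difference is unchanged. If only $Y_t$ moves, it stays between the grid points $Y_{t-1}$ and $Y_{t-1}+C$. If only $Y_{t-1}$ moves, it stays between the grid points $Y_t-C$ and $Y_t$.

Because $D_t\in G$, each inventory $Y_t-D_t$ stays in one of the half-lines $(-\infty,0]$ and $[0,\infty)$. Thus every term of (2) is concave in $\varepsilon$ on $[-a,b]$. Hence the cost at $-a$ or at $b$ is at most the cost at $0$. At either endpoint the set $J$ is smaller, so fewer than $T$ such shifts make it empty. ∎

## 4. The algorithm

Let $0=r_1<\dots<r_n<C$ be the distinct remainders of $D_0,\dots,D_T$ modulo $C$, and let $Q=\lfloor D_T/C\rfloor$. Arrange the set $S=G\cap[0,(Q+1)C)$ as a table with entries

$$
y_{q,j}=qC+r_j\qquad(0\le q\le Q,\ 1\le j\le n).
$$

The entries increase when read row by row. Since $n\le T+1$ and $Q\le T$, we have $|S|\le(T+1)^2$. The levels of a plan lie in $[0,D_T]$, so by Lemma 1 a cheapest plan with levels in $S$ is optimal for $\mathbf P$.

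For $y\in S$, let $V_t(y)$ be the least cost in periods $1,\dots,t$ of a sequence $0=Y_0,\dots,Y_t=y$ in $S$ with increments in $[0,C]$. Set $V_t(y)=+\infty$ if there is no such sequence. Then $V_0(0)=0$, $V_0(y)=+\infty$ for $y\ne0$, and the optimal value of $\mathbf P$ is $V_T(D_T)$.

Write $W(y)=S\cap[y-C,y]$ for the set of possible predecessors of $y$. Conditioning on $Y_{t-1}$ gives

$$
V_t(y)=H_t(y-D_t)+\min_{z\in W(y)}\big\{V_{t-1}(z)+P_t(y-z)\big\}.\tag{3}
$$

Separating the case $z=y$, substituting (1) and exchanging the two minima, we obtain

$$
V_t(y)=H_t(y-D_t)+\min\Big\{V_{t-1}(y),\ \min_{1\le k\le m_t}\big[s_{t,k}+p_{t,k}\,y+M_{t,k}(y)\big]\Big\},\tag{4}
$$

where

$$
M_{t,k}(y)=\min_{z\in W(y)}\big\{V_{t-1}(z)-p_{t,k}\,z\big\}.
$$

Allowing $z=y$ in $M_{t,k}(y)$ does not change (4). It only adds the candidate $V_{t-1}(y)+s_{t,k}$, which is at least $V_{t-1}(y)$.

**Lemma 2.** *Fix $t$ and $k$. Given $V_{t-1}$, all values $M_{t,k}(y)$, $y\in S$, can be computed in $O(|S|)$ time.*

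**Proof.** Put $w_{q,j}=V_{t-1}(y_{q,j})-p_{t,k}\,y_{q,j}$. Compute the running minima of each row from the left and from the right:

$$
L_{q,j}=\min\{L_{q,j-1},\,w_{q,j}\},\qquad R_{q,j}=\min\{R_{q,j+1},\,w_{q,j}\},
$$

with $L_{q,0}=R_{q,n+1}=R_{-1,j}=+\infty$. Subtracting $C$ from an entry gives the entry in the same column of the preceding row. Hence $W(y_{q,j})$ consists of entries $j,\dots,n$ of row $q-1$ (none if $q=0$) and entries $1,\dots,j$ of row $q$. Therefore

$$
M_{t,k}(y_{q,j})=\min\{R_{q-1,j},\,L_{q,j}\}.
$$

Each entry takes constant time. ∎

**Theorem 1.** *Problem $\mathbf P$ can be solved in $O(mT^3)$ time.*

**Proof.** Each $D_j\le TC$ is reduced modulo $C$ by at most $T$ subtractions. The remainders can therefore be found and sorted, and $S$ built, in $O(T^2)$ time. By (4) and Lemma 2, $V_t$ is obtained from $V_{t-1}$ in $O(m_tT^2)$ time. Since $\sum_t m_t=mT$, the optimal value $V_T(D_T)$ is found in $O(mT^3)$ time.

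To recover an optimal plan, start from $Y_T=D_T$. For $t=T,\dots,1$, take $Y_{t-1}$ to be a minimizer in (3) for $y=Y_t$. There are at most $n+1$ candidates, and each is evaluated in $O(m_t)$ time. This adds $O(mT^2)$ time in total. ∎

In Example **E**, the remainders are $0,4,5,6,7$ and $Q=3$. Rows 0 and 1 of $V_1$ are $(8,9,11,13,15)$ and $(21,\infty,\infty,\infty,\infty)$. Row 1 of $V_2$ is computed as follows, where $L$ and $R$ refer to the line $5+x$.

| Level $y=y_{1,j}$ | 10 | 14 | 15 | 16 | 17 |
|---|---|---|---|---|---|
| $R_{0,j}$ | 5 | 5 | 6 | 7 | 8 |
| $L_{1,j}$ | 11 | 11 | 11 | 11 | 11 |
| Line $5+x$: $\;5+y+\min\{R_{0,j},L_{1,j}\}$ | 20 | 24 | 26 | 28 | 30 |
| Line $1+2x$, computed likewise | 22 | 30 | 32 | 34 | 36 |
| No order: $\;V_1(y)$ | 21 | ∞ | ∞ | ∞ | ∞ |
| $H_2(y-16)$ | 12 | 4 | 2 | 0 | 1 |
| $V_2(y)$ | 32 | 28 | 28 | 28 | 31 |

Continuing gives $V_6(34)=62$, attained by the orders $(6,10,0,9,9,0)$.

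## 5. Concluding remarks

The same proof allows time-dependent inventory bounds $\ell_t\le I_t\le u_t$ with $\ell_t\le0\le u_t$, including a ban on backlogging. Add to $G$ the levels $D_t+\ell_t$ and $D_t+u_t$ that lie in $[0,D_T]$, together with their translates by multiples of $C$. The remaining bounds are redundant. The shift in Lemma 1 crosses no grid point, so it respects all the bounds. In (3) and (4), set $H_t=+\infty$ outside $[\ell_t,u_t]$. The table now has at most $3T+1$ columns, so the running time is still $O(mT^3)$. The instance is infeasible exactly when $V_T(D_T)=+\infty$.

Lemma 1 and recursion (3) hold for arbitrary concave ordering costs. Piecewise linearity is needed only to pass to (4) and evaluate it quickly. Our argument does not give a deterministic $O(T^3)$ bound for general concave ordering costs.
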